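\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}
\title[On the size of the control set]{On the size of the control set in exit time problems with hypoelliptic controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The value function of an exit time control problem with nonnegative running reward is lower semicontinuous. We show that it can be discontinuous on a set of positive measure inside the domain, even if the diffusion matrix is affine and satisfies H\"ormander's condition for each control value. We then determine which compact control sets $U\subset\mathbb R$ allow a loss of regularity. We assume that the reward is bounded and that the diffusion matrix is time independent, smooth in the state and Lipschitz in the control. For degeneracies of finite type, interior continuity always holds if and only if $U$ has Lebesgue measure zero. For degeneracies of type one and Lipschitz rewards, interior H\"older estimates always hold if and only if the $r$-neighborhood of $U$ has measure $O(1/\log(1/r))$. For step two systems, which may be degenerate everywhere, we prove continuity under a Dini condition on this measure.
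\end{abstract}

\maketitle

\section{Main results}
The exit time from an open set is only a lower semicontinuous function of the path. Rokhlin \cite{Rok12} showed that this suffices for the dynamic programming principle when the running reward is nonnegative, and that the value function is then lower semicontinuous (see also \cite{DonKry07}). The control set in his theorem is an arbitrary separable metric space.

Inside the domain, noise usually gives more than semicontinuity. This is so for uniformly nondegenerate controlled diffusions \cite{KrySaf80} and for uncontrolled diffusions under H\"ormander's condition \cite{Hor67}. In this note we ask whether the conclusion of \cite{Rok12} improves when H\"ormander's condition holds for each control value separately. In general it does not, because the controller can move the degeneracy set along with the state. Whether this is possible depends on the length of the control set.

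Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$, let $\mathbb F=(\mathscr F_s)$ be its augmented filtration, and let $\mathbb F^t$ be the augmented filtration of its increments after time $t$. Let $\mathscr A^t$ be the set of $\mathbb F^t$-progressive processes with values in a compact metric space $U$. For $\alpha\in\mathscr A^t$ the state $X=X^{t,x,\alpha}$ solves
\begin{equation}\label{eq:1.1}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s,\qquad X_t=x\in\mathbb R^d.
\end{equation}
For an open set $G\subset\mathbb R^d$ define
$$\tau(X)=\inf\{s\ge t:X_s\notin G\}\wedge T,\qquad \Phi(X)=\int_t^{\tau(X)}f(s,X_s,\alpha_s)\,ds,$$
$$J(t,x,\alpha)=\mathsf E\,\Phi(X^{t,x,\alpha}),\qquad v(t,x)=\sup_{\alpha\in\mathscr A^t}J(t,x,\alpha).$$

Call a function on $\mathbb R^d\times U$ \emph{regular} if it is $C^\infty$ in $x$ and is Lipschitz on bounded sets, together with each of its $x$-derivatives. The following assumption is in force throughout.
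\begin{itemize}
\item[(A)] The $d\times d$ matrix $\sigma$ is regular, and $b$, $f$ are Borel. The functions $b$, $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $(t,u)$. The function $f$ is nonnegative, bounded and lower semicontinuous in $x$.
\end{itemize}
By \cite{Rok12} (Theorem 1), $v$ is lower semicontinuous and
\begin{equation}\label{eq:1.2}
v(t,x)=\sup_{\alpha\in\mathscr A^t}\mathsf E\left[\int_t^{\vartheta}f(s,X_s,\alpha_s)\,ds+v(\vartheta,X_\vartheta)\right]
\end{equation}
for any choice of $\mathbb F^t$-stopping times $\vartheta=\vartheta^\alpha\in[t,\tau(X)]$.

Let $\sigma_i$ be the columns of $\sigma$, and let $V_i=\sigma_i(x,u)\cdot\nabla_x$. We consider three conditions, each concerning only frozen control values.
\begin{itemize}
\item[(T)] \emph{Finite type.} There are a regular function $g$ and an integer $N\ge1$ such that $|\det\sigma|\ge|g|^N$ on $G\times U$, and at each point of $G\times U$ one of the functions $V_{i_1}\cdots V_{i_j}g$, $j\ge0$, is nonzero.
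\item[(T$_1$)] \emph{Type one.} Condition (T) holds with $j\le1$ at every point.
\item[(S)] \emph{Step two.} The vectors $\sigma_i$, $[\sigma_i,\sigma_j]$ span $\mathbb R^d$ at each point of $G\times U$.
\end{itemize}
Condition (T) holds with $g=\det\sigma$ if, for each $u$, the fields $\sigma_i(\cdot,u)$ satisfy H\"ormander's condition of any step and $\det\sigma(\cdot,u)$ has no zeros of infinite order. Indeed, every partial derivative is then locally a combination of products of the $V_i$. For analytic $\sigma(\cdot,u)$ the requirement on the determinant just means invertibility at one point. Condition (S) allows $\sigma$ to be singular everywhere.

For a compact set $K\subset G$ put
$$\omega_K(\delta)=\sup\{|v(t,x)-v(t,y)|:\ t\in[0,T],\ x,y\in K,\ |x-y|\le\delta\}.$$
We say that $v$ has \emph{interior H\"older estimates} if for each $K$ there is $\gamma>0$ with $\omega_K(\delta)=O(\delta^\gamma)$. For $U\subset\mathbb R$ let $|U_r|$ be the Lebesgue measure of the $r$-neighborhood of $U$.

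\begin{theorem}\label{th:1}
Let $U\subset\mathbb R$ be compact. Consider problems with control set $U$ that satisfy {\rm(A)}, with arbitrary $d$ and $G$.
\begin{itemize}
\item[(i)] The function $v$ is continuous on $[0,T]\times G$ for all problems satisfying {\rm(T)} if and only if $U$ has Lebesgue measure zero.
\item[(ii)] The function $v$ has interior H\"older estimates for all problems satisfying {\rm(T$_1$)}, with $f$ uniformly Lipschitz in $x$, if and only if
$$\limsup_{r\to0}|U_r|\log(1/r)<\infty.$$
\end{itemize}
\end{theorem}

For instance, if $U=\{0\}\cup\{(\log n)^{-\beta}:n\ge2\}$ with $\beta>0$, then $|U_r|\asymp(\log(1/r))^{-\beta}$. The property in (i) holds for every $\beta$, and the property in (ii) holds exactly when $\beta\ge1$.

Theorem \ref{th:1} follows from a lower bound and an upper bound. To state them, define for any compact metric space $U$
$$h(r)=\inf\Big\{\sum_j r_j:\ U\text{ is covered by finitely many closed balls of radii }r_j\ge r\Big\}.$$
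The function $h$ is nondecreasing and $h(r)\ge r$. We have $h(0+)=0$ exactly when the Hausdorff measure $\mathcal H^1(U)$ is zero. A maximal $r$-separated subset of $U$ has at least $h(r)/r$ points. For $U\subset\mathbb R$ this gives $h(r)\le|U_r|$, while doubling the balls of a cover gives $|U_r|\le4h(r)$.

Our examples have $d=5$, $x=(x_1,x_2,z)$ with $z\in\mathbb R^3$, and
\begin{equation}\label{eq:1.3}
\begin{gathered}
b=0,\qquad f=1,\qquad \sigma=\operatorname{diag}(1,1,g,g,g),\qquad g=x_1-\varphi(u),\\
G=\{x_2<1\}\cup\{z\in O\}.
\end{gathered}
\end{equation}
Here $\varphi:U\to\mathbb R$ is Lipschitz and $O\subset\mathbb R^3$ is open. Since $V_1g=1$ and $[\sigma_1,\sigma_i]=e_i$ for $i=3,4,5$, these data satisfy (A), (T$_1$) and (S).

\begin{theorem}\label{th:2}
{\rm(i)} If $\varphi(U)$ contains a nondegenerate interval, then $O$ in \eqref{eq:1.3} can be chosen so that, for each $t<T$, the function $v(t,\cdot)$ is discontinuous at every point of a subset of $G$ of positive measure.

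{\rm(ii)} Let $U\subset\mathbb R$, and let positive sequences $r_n\to0$, $\theta_n\to0$ satisfy
$$\theta_n\log(1/r_n)\to\infty,\qquad \theta_n/h(r_n)\to0.$$
Then $\varphi$, $O$ in \eqref{eq:1.3} and a compact set $K\subset G$ can be chosen so that
$$\omega_K(\sqrt{r_n})\ge e^{-3/\theta_n}\quad\text{for infinitely many }n.$$
\end{theorem}

\begin{theorem}\label{th:3}
Assume {\rm(A)}. Let $K\subset G$ be compact and $0<\delta\le1$. The constants $C,c>0$ below depend only on $K$ and the data.
\begin{itemize}
\item[(i)] If {\rm(T)} holds and $\mathcal H^1(U)=0$, then $v$ is continuous on $[0,T]\times G$.
\item[(ii)] If {\rm(T$_1$)} holds and $f$ is uniformly Lipschitz in $x$, then
$$\omega_K(\delta)\le C\delta^{1/4}+C\exp\big(-c/h(\delta^{1/(4N)})\big).$$
\item[(iii)] If {\rm(S)} holds and $\int_0^1h(r)\,dr/r<\infty$, then $v$ is continuous on $[0,T]\times G$ and
$$\omega_K(\delta)\le C\delta^{1/4}+C\int_0^{\sqrt\delta}h(r)\,\frac{dr}r.$$
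\end{itemize}
\end{theorem}

Let us deduce Theorem \ref{th:1}. Both sufficiency statements follow from Theorem \ref{th:3}. If $|U|>0$, then $\varphi(u)=|U\cap(-\infty,u]|$ maps $U$ onto $[0,|U|]$, and Theorem \ref{th:2}(i) applies. If $h(r_n)\log(1/r_n)\to\infty$, apply Theorem \ref{th:2}(ii) with $\theta_n^2=h(r_n)/\log(1/r_n)$. Then $e^{-3/\theta_n}=r_n^{o(1)}$, which excludes every H\"older exponent.

A compact metric space of Hausdorff dimension greater than $1$ admits a Lipschitz map onto an interval \cite{KelMatZin14}. So for general $U$ the critical Hausdorff dimension for continuity under (T) is $1$. Under (S) alone our result is less complete. We do not know whether the Dini condition can be replaced by $\mathcal H^1(U)=0$. Everywhere degenerate systems of higher step are not treated.

The continuity results of \cite{FleSon06} (Chapter V) and \cite{BaySonYan11} rest on boundary assumptions, whereas here $G$ is any open set. Regularity for fully nonlinear subelliptic equations is studied in \cite{Fer17}, \cite{Gof23}, and recent estimates for nondivergence kinetic equations are in \cite{HaoZha26}, \cite{Loh26}. In those works the degenerate directions do not depend on the control. The closest precedent for Theorem \ref{th:1}(ii) that we know is linear. For suitable monotone profiles $a$, Kusuoka and Stroock \cite{KusStr85} showed that $\partial_1^2+\partial_2^2+a(x_1)^2\partial_3^2$ is hypoelliptic exactly when $s\log a(s)\to0$ as $s\to0$ (see also \cite{BelMoh95}). The free coordinate $x_2$ in \eqref{eq:1.3} comes from their example.

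Several other ideas are borrowed. Dense unions of small balls are a classical source of discontinuous potentials. The induction over derivatives of $g$ is in the spirit of Norris's lemma \cite{Nor86}. We use coupling by change of measure \cite{ArnThaWan06}. Under (S) we also rotate the noise to produce brackets, as in \cite{Ken07}; compare Krylov's quasiderivatives, described in \cite{Zho13}.

Section 2 contains three lemmas. The examples are constructed in Section 3, and Theorem \ref{th:3} is proved in Section 4.

\section{Auxiliary results}
The first lemma is a version of the equivalence of the weak and strong formulations (cf.\ \cite{ElKTan13}). We give a proof because $b$ and $f$ are only Borel in $(t,u)$.

\begin{lemma}\label{lem:1}
On any filtered probability space $(\Omega',(\mathscr G_s),\mathsf Q)$, let $Y$ solve \eqref{eq:1.1} from $(t,y)$, with a $(\mathscr G_s)$-Brownian motion $W'$ and a progressive control $\alpha$. Then $\mathsf E_{\mathsf Q}\Phi(Y)\le v(t,y)$.
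\end{lemma}

\emph{Proof.} Extend $W'$ beyond $T$, enlarging the space if necessary. Put $\varepsilon=(T-t)/n$ and $t_i=t+i\varepsilon$. The process $W^\varepsilon_s=W'_{s+\varepsilon}-W'_{t+\varepsilon}$ is a Brownian motion for $(\mathscr G_{s+\varepsilon})$. Let $Y^\varepsilon$ solve \eqref{eq:1.1} from $(t,y)$ with $W^\varepsilon$ and the same $\alpha$, and let $\tau^\varepsilon=\tau(Y^\varepsilon)$.

Given $\mathscr G_{t_{i+1}}$, the point $Y^\varepsilon_{t_i}$ and the control on $[t_i,t_{i+1}]$ are deterministic, while the increments of $W^\varepsilon$ after $t_i$ are Brownian. Hence \eqref{eq:1.2} and $v\ge0$ give
$$v(t_i,Y^\varepsilon_{t_i})I_{\{\tau^\varepsilon>t_i\}}\ge\mathsf E_{\mathsf Q}\bigg[\int_{t_i\wedge\tau^\varepsilon}^{t_{i+1}\wedge\tau^\varepsilon}f\,ds+v(t_{i+1},Y^\varepsilon_{t_{i+1}})I_{\{\tau^\varepsilon>t_{i+1}\}}\,\bigg|\,\mathscr G_{t_{i+1}}\bigg].$$
Taking expectations and summing, we obtain $\mathsf E_{\mathsf Q}\Phi(Y^\varepsilon)\le v(t,y)$.

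Let $\Sigma_s=\sigma(Y_s,\alpha_s)$ on $[t,T]$ and $\Sigma_s=0$ elsewhere. Then
$$\int_t^s\Sigma\,dW'-\int_t^s\Sigma\,dW^\varepsilon=\int_t^{s+\varepsilon}(\Sigma_q-\Sigma_{q-\varepsilon})\,dW'_q-\int_s^{s+\varepsilon}\Sigma\,dW'.$$
The supremum over $s$ of each term on the right tends to $0$ in $L^2$. For the first, use Doob's inequality and the continuity of translations in $L^2$. For the second, use path continuity and dominated convergence. By Gronwall's inequality, $Y^\varepsilon\to Y$ uniformly a.s.\ along a subsequence. Since $\tau$ and $f(s,\cdot,u)\ge0$ are lower semicontinuous, Fatou's lemma completes the proof. $\square$

\medskip
To compare $X=X^{t,x,\alpha}$ with a trajectory started at $y$, we keep the control and perturb the noise:
\begin{equation}\label{eq:2.1}
dY_s=b(s,Y_s,\alpha_s)\,ds+\sigma(Y_s,\alpha_s)(R_s\,dW_s+\pi_s\,ds),\qquad Y_t=y.
\end{equation}

\begin{lemma}\label{lem:2}
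Let $R$, $\pi$ be progressive, with $R_s$ orthogonal and $\mathcal E=\mathsf E\int_t^T|\pi_s|^2ds<\infty$. Let $\zeta\in[t,T]$ be a stopping time such that $X,Y\in G$ on $[t,\zeta]$, and $R=I$, $\pi=0$ after $\zeta$. Then
\begin{align*}
J(t,x,\alpha)-v(t,y)\le{}&\mathsf E\int_t^\zeta|f(s,X_s,\alpha_s)-f(s,Y_s,\alpha_s)|\,ds\\
&+C\,\mathsf P(\zeta<T,\ X_\zeta\ne Y_\zeta)+C\sqrt{\mathcal E},
\end{align*}
where $C=2T\sup f$.
\end{lemma}

\emph{Proof.} If $X_\zeta=Y_\zeta$, the two paths coincide after $\zeta$. So the first two terms bound $\mathsf E\Phi(X)-\mathsf E\Phi(Y)$.

We may assume that $\mathcal E\le1$. Switch $\pi$ off when $\int_t^s|\pi_q|^2dq$ reaches $1$, and call the resulting solution $\widetilde Y$. It differs from $Y$ with probability at most $\mathcal E$. By Girsanov's theorem, its driving noise is Brownian under a measure $\mathsf Q$ with $\mathsf E\log(d\mathsf P/d\mathsf Q)\le\mathcal E/2$. Pinsker's inequality and Lemma \ref{lem:1} give
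$$\mathsf E\Phi(Y)\le v(t,y)+(\mathcal E+\sqrt{\mathcal E})\,T\sup f.\qquad\square$$

The next lemma limits the time for which a control can follow a noisy quantity.

\begin{lemma}\label{lem:3}
Let $\psi$ be regular and let $B$ be a closed ball. Suppose that up to a stopping time $\zeta$ the process $Y$ stays in $B$ and satisfies $dY=\beta\,ds+\sigma(Y,\alpha)\,dW$ with $|\beta|\le L$. Then, for $s\ge t$ and $\lambda,\mu,\theta\in(0,1]$,
$$\mathsf E\bigg[\int_{s\wedge\zeta}^{(s+\theta)\wedge\zeta}I_{\{|\psi|\le\lambda,\ |\sigma^\top\nabla\psi|>\mu\}}(Y_q,\alpha_q)\,dq\,\bigg|\,\mathscr F_s\bigg]\le\frac{C\sqrt\theta\,h(\lambda)}{\mu^2},$$
where $C$ depends only on $\psi$, $\sigma$, $B$, $L$.
\end{lemma}

\emph{Proof.} We may assume that $h(\lambda)\le c\mu$ for a small constant $c$, since otherwise the trivial bound $\theta$ suffices. Cover $U$ by balls with centers $u_j$ and radii $r_j\ge\lambda$, where $\sum r_j\le2h(\lambda)$. Put $\xi^j=\psi(Y,u_j)$. If the indicator equals $1$ and $\alpha_q$ lies in the $j$th ball, then
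$$|\xi^j_q|\le Cr_j,\qquad \frac{d\langle\xi^j\rangle_q}{dq}=|\sigma^\top(Y_q,\alpha_q)\nabla\psi(Y_q,u_j)|^2\ge\frac{\mu^2}4.$$
For $a>0$ take $F\in C^2(\mathbb R)$ with $F''\ge I_{[-a,a]}$ and $|F'|\le2a$. The drift and diffusion coefficients of $\xi^j$ are bounded uniformly in $j$. So It\^o's formula for $F(\xi^j)$ yields
$$\mathsf E\bigg[\int_{s\wedge\zeta}^{(s+\theta)\wedge\zeta}I_{\{|\xi^j|\le a\}}\,d\langle\xi^j\rangle\,\bigg|\,\mathscr F_s\bigg]\le Ca\sqrt\theta.$$
Take $a=Cr_j$ and sum over $j$. $\square$

\section{Proof of Theorem 2}
\emph{Step 1. Two bounds for $v$.} Write $X=(X^1,X^2,Z)$ for the state in \eqref{eq:1.3}, and suppose that $x_2<1$ and $t<T$. Let $S$ be the minimum of $T$ and the first time at which $X^2=1$. It depends only on $W^2$, and $m:=\mathsf E(T-S)>0$.

We have $\tau(X)=S$ unless $Z_S\in O$, and $\tau(X)=T$ if $Z$ never leaves $O$. Therefore
\begin{equation}\label{eq:3.1}
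\mathsf E(S-t)+mp\le v(t,x)\le\mathsf E(S-t)+mq
\end{equation}
whenever the numbers $p$, $q$ have the following properties.
\begin{itemize}
\item Some control, depending only on $W^1$, keeps $Z$ in $O$ on $[t,T]$ with probability at least $p$. (This event is independent of $S$.)
\item For every control, $\mathsf P(Z\text{ visits }O\text{ on }[t,T]\mid W^2)\le q$ a.s.
\end{itemize}

The components of $W$ other than $W^2$ remain Brownian when the filtration is initially enlarged by $W^2$. For every control, $Z$ is a local martingale in this filtration with $d\langle Z^i,Z^j\rangle=g^2\delta_{ij}\,ds$. Since $|z-z'|^{-1}$ is harmonic for $z\ne z'$, optional stopping gives
\begin{equation}\label{eq:3.2}
\mathsf P\Big(\inf_{t\le s\le T}|Z_s-z'|\le a\,\Big|\,W^2\Big)\le\frac a{|z-z'|}.
\end{equation}

\emph{Step 2. Proof of} (i). Let $\varphi(U)$ contain a nondegenerate compact interval $I$. As $U$ is compact, $\varphi$ has a Borel right inverse on $I$. So there is a control, depending only on $X^1$, with $\varphi(\alpha_s)=X^1_s$ whenever $X^1_s\in I$. It keeps $Z$ constant as long as $X^1$ stays in $I$.

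For $x_1$ in the middle half of $I$, the process $X^1$ stays in $I$ until $T$ with probability at least some $p_0>0$, independent of $t$ and $x_1$. Thus we may take $p=p_0$ whenever $z\in O$.

Let $O$ be a union of open balls whose centers $z_i$ are dense in $\mathbb R^3$ and whose radii $a_i$ satisfy $\sum a_i=p_0/4$. By \eqref{eq:3.2} we may take
$$q=q(z)=\sum_i\frac{a_i}{|z-z_i|}.$$
The integral of $q$ over the unit ball is at most $2\pi\sum a_i$. Hence the part of this ball where $q\ge p_0/2$ has measure at most $\pi<4\pi/3$.

Take $z$ with $q(z)<p_0/2$, $x_1$ in the middle half of $I$, and $x_2<1$. Such points form a subset of $G$ of positive measure. Since $O$ is dense, \eqref{eq:3.1} gives
$$\limsup_{z'\to z}v(t,x_1,x_2,z')\ge v(t,x_1,x_2,z)+mp_0/2.$$

\emph{Step 3. The function $\varphi$ for} (ii). We choose a subsequence, again denoted by $(r_n,\theta_n)_{n\ge1}$, and Lipschitz functions $\varphi_n$ on $\mathbb R$ with $0\le\varphi_n'\le1$. Start with $r_0=1$ and $\varphi_0=0$.

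At stage $n$, cover $U$ by finitely many intervals of length $r_{n-1}/2$, say $P_n$ of them. Along the original sequence, $h(r)/\theta\to\infty$ and $r/\theta\to0$. So we can choose the next term to satisfy
$$\frac{h(r_n)}{P_n}\ge4^n\theta_n+r_n,\qquad r_n\le\frac{r_{n-1}}2,\qquad \sqrt{r_n}\le2^{-n-4},\qquad \theta_n\le16^{-n}.$$
One of the intervals then contains $r_n$-separated points $u_1<\dots<u_M$ of $U$ with $(M-1)r_n\ge4^n\theta_n$.

Define $\varphi_n=\varphi_{n-1}$ on $(-\infty,u_1]$. On each $[u_i,u_{i+1}]$ let $\varphi_n$ increase linearly by $r_n$, and put $\varphi_n'=\varphi_{n-1}'$ on $(u_M,\infty)$. Then $\|\varphi_n-\varphi_{n-1}\|_\infty\le r_{n-1}/2$. Hence $\varphi_n$ converges to a $1$-Lipschitz function $\varphi$, and
$$\|\varphi_n\|_\infty\le1,\qquad\|\varphi\|_\infty\le1,\qquad\|\varphi-\varphi_n\|_\infty\le r_n.$$
The numbers $\varphi_n(u_i)$ form an arithmetic progression with step $r_n$. Let $c_n\in[-1,1]$ be its midpoint. Every point of
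$$I_n=[c_n-4^n\theta_n/2,\ c_n+4^n\theta_n/2]$$
lies within $2r_n$ of one of the numbers $\varphi(u_i)$.

\emph{Step 4. Proof of} (ii). Let $O$ be the union of the open balls with centers $z_n=(2^{-n},0,0)$ and radii $r_n$. Put $z_n'=z_n+(\sqrt{r_n},0,0)$. For large $n$ we compare the points
$$x^{(n)}=(c_n,0,z_n),\qquad y^{(n)}=(c_n,0,z_n')$$
at time $t=T-\theta_n$. Both lie in $K=[-1,1]\times\{0\}\times\{|z|\le1\}\subset G$.

From $x^{(n)}$, use a control $u_i$ for which $\varphi(u_i)$ is nearest to $X^1_s$. Brownian motion started at $0$ stays in $(-a,a)$ for time $\theta$ with probability at least $\exp(-\pi^2\theta/(8a^2))$. So $X^1$ stays in $I_n$ with probability at least $\exp(-5\cdot16^{-n}/\theta_n)$. On this event $|g|\le2r_n$. Conditionally on $W^1$, Doob's inequality then bounds the probability that $|Z-z_n|$ reaches $r_n$ by $12\theta_n\le1/2$. Thus at $x^{(n)}$ we may take
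$$p_n=\tfrac12\exp(-5\cdot16^{-n}/\theta_n).$$

From $y^{(n)}$, take any control and condition on $W^2$. By \eqref{eq:3.2}, the $n$th ball is visited with probability at most $\sqrt{r_n}$. All other balls are at distance at least $2^{-n-2}$ from $z_n'$. Moreover, $|g|\le3$ as long as $|X^1-c_n|\le1$. The exponential martingale inequality, applied to $X^1$ and to the coordinates of $Z$, shows that at $y^{(n)}$ we may take
$$q_n=\sqrt{r_n}+8\exp(-c\,4^{-n}/\theta_n)$$
with an absolute constant $c>0$.

Since $\theta_n\log(1/r_n)\to\infty$ and $\theta_n\le16^{-n}$, we have $q_n/p_n\to0$. Also,
$$m\ge\frac{\theta_n}2\,\mathsf P(W^2_{\theta_n/2}\ge1)\ge e^{-2/\theta_n}$$
for large $n$. By \eqref{eq:3.1},
$$v(t,x^{(n)})-v(t,y^{(n)})\ge m(p_n-q_n)\ge e^{-3/\theta_n}$$
for all large $n$. $\square$

\medskip
In Step 4 the starting times tend to $T$. Replacing $f=1$ by $f=I_{[0,T_0]}(t)$ moves the failure of H\"older estimates to any prescribed time $T_0\in(0,T)$.

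\section{Proof of Theorem 3}
Fix a closed ball $B\subset G$ of radius $3\rho$. Let $x\ne y$ lie in the concentric ball of radius $\rho$, with $|x-y|\le\delta$. Fix $t<T$ and $\alpha\in\mathscr A^t$, and put $X=X^{t,x,\alpha}$. Since $v$ is bounded and $K$ is compact, it suffices for the estimates of $\omega_K$ to bound $J(t,x,\alpha)-v(t,y)$ for small $\delta$. Constants below do not depend on $t,x,y,\alpha,\delta$. For a solution $Y$ of \eqref{eq:2.1} we write $D=Y-X$.

\emph{Step 1. A coupling under} (T). Fix $\lambda\in(0,1]$. Take a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. In \eqref{eq:2.1} put $R=I$ and
$$\pi_s=-\chi_s\,\sigma^{-1}(Y_s,\alpha_s)\frac{D_s}{|D_s|},\qquad\chi_s=\chi\big(|g(Y_s,\alpha_s)|/\lambda\big),$$
where $\pi_s=0$ if $\chi_s=0$. Use this drift up to the first time $\zeta$ at which $D=0$, or $X$ or $Y$ reaches $\partial B$, or time $T$ is reached. Afterwards put $\pi=0$.

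The added drift $-\chi_sD_s/|D_s|$ is bounded by $1$ and is locally Lipschitz in $Y$ away from $D=0$. So $Y$ is well defined. Before $\zeta$, It\^o's formula bounds the drift of $|D|$ by $C|D|-\chi_s$. Also $|\pi_s|\le C\lambda^{-N}\chi_s$. By localization and Gronwall's inequality,
\begin{equation}\label{eq:4.1}
\sup_s\mathsf E|D_{s\wedge\zeta}|+\mathsf E\int_t^\zeta\chi_s\,ds\le C\delta,\qquad\mathcal E\le C\lambda^{-2N}\delta.
\end{equation}
These constants, and those in Lemma \ref{lem:3} applied to $Y$, do not depend on $\lambda$. Call a time $s\in[t,\zeta]$ \emph{bad} if $|g(Y_s,\alpha_s)|\le\lambda$. At all other times in $[t,\zeta]$ we have $\chi_s=1$.

\emph{Step 2. The spatial part of} (i). Let $m_j=\max|V_{i_1}\cdots V_{i_j}g|$, where the maximum is over all products of length $j$. By compactness there are $k$ and $\lambda_k\in(0,1]$ such that $\max_{j\le k}m_j>\lambda_k$ on $B\times U$.

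Fix $\varepsilon>0$. Since $h(0+)=0$, we can successively choose $\lambda_k\ge\lambda_{k-1}\ge\dots\ge\lambda_0>0$ with $h(\lambda_j)\le\varepsilon\lambda_{j+1}^2$. Take $\lambda=\lambda_0$.

At a bad time there is $j<k$ with $m_j\le\lambda_j$ and $m_{j+1}>\lambda_{j+1}$. So one of the finitely many regular functions $\psi=V_{i_1}\cdots V_{i_j}g$ satisfies $|\psi|\le\lambda_j$ and $|\sigma^\top\nabla\psi|>\lambda_{j+1}$. By Lemma \ref{lem:3}, the expected amount of bad time is at most $C\varepsilon$. Together with \eqref{eq:4.1}, this gives $\mathsf E(\zeta-t)\le C(\delta+\varepsilon)$.

If $\zeta<T$ and $D_\zeta\ne0$, then $X$ or $Y$ has moved by at least $2\rho$. Since
$$\mathsf E|X_\zeta-x|^2+\mathsf E|Y_\zeta-y|^2\le C\,\mathsf E(\zeta-t),$$
Lemma \ref{lem:2} yields
$$J(t,x,\alpha)-v(t,y)\le C(\delta+\varepsilon+\lambda^{-N}\sqrt\delta).$$
Letting $\delta\to0$ and then $\varepsilon\to0$, we get $\omega_K(0+)=0$.

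\emph{Step 3. Proof of} (ii). Under (T$_1$) there is $\mu\in(0,1]$ such that $|\sigma^\top\nabla g|>\mu$ wherever $|g|\le\mu$ on $B\times U$. Take $\lambda=\delta^{1/(4N)}\le\mu$ and write $h=h(\lambda)$.

By Lemma \ref{lem:3}, the bad time in an interval of length $\theta\le1$ has conditional expectation at most $C_0h\sqrt\theta$, where $C_0\ge1$. Put $\theta=(4C_0h)^2\ge\lambda^2$. If $\theta>1$, the asserted estimate is trivial. Otherwise, given the past, such an interval contains at least $\theta/2$ of bad time with probability at most $1/2$.

If $\zeta\ge t+n\theta$ and $\int_t^\zeta\chi_s\,ds<\theta/2$, this happens in $n$ consecutive intervals. Hence
$$\mathsf P(\zeta\ge t+n\theta)\le2^{-n}+C\delta/\lambda^2.$$
Take $n=\lceil1/h\rceil$, so that $n\theta\le Ch$. The coefficients of $X$ and $Y$ are bounded before $\zeta$. So the probability that either moves by $2\rho$ by time $\zeta\wedge(t+n\theta)$ is at most $Ce^{-c/h}$. Lemma \ref{lem:2}, \eqref{eq:4.1} and the Lipschitz property of $f$ now give
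$$J(t,x,\alpha)-v(t,y)\le C\big(\delta+\delta\lambda^{-2}+e^{-c/h}+\lambda^{-N}\sqrt\delta\big)\le C\big(\delta^{1/4}+e^{-c/h}\big).$$

\emph{Step 4. One stage of a coupling under} (S). Let $\kappa\in(0,1)$ be a small constant, fixed at the end of this step. Until then, constants do not depend on $\kappa$. Given $r>0$, cover $U$ by balls with centers $u_j$ and radii $r_j\ge r$ such that $H:=\sum r_j\le2h(r)$. Put $\theta=\kappa^{-3}H$, and assume that $r$ is so small that $\theta\le\kappa^2$.

The stage starts at a deterministic time $s$, with $X_s,Y_s\in B$ and $\Delta:=D_s$ satisfying $|\Delta|<r$. It ends at $s+\theta$. It is interrupted earlier if $|D|$ reaches $r$, if $X$ or $Y$ reaches $\partial B$, or at time $T$. Suprema and integrals in this step are over the stage. Expectations and the $L^2$ norm $\|\cdot\|$ are conditional on $\mathscr F_s$. We construct $R$, $\pi$ such that
\begin{equation}\label{eq:4.2}
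\Xi:=\Big\|\sup_q\Big|D_q-\Big(1-\frac{q-s}\theta\Big)\Delta\Big|\Big\|\le\frac{|\Delta|}8,\qquad\mathsf E\int|\pi_q|^2dq\le\frac{C|\Delta|^2}{r^3}.
\end{equation}
If $\Delta=0$, take $R=I$ and $\pi=0$. Otherwise put
$$\mu=\frac{|\Delta|}\theta\le\kappa^3,\qquad\Lambda_j=\frac{\kappa^2}{r_j^2},\qquad\ell_j=\frac{\kappa|\Delta|r_j}H.$$
These parameters satisfy
\begin{equation}\label{eq:4.3}
\sum_j\ell_j=\kappa|\Delta|,\qquad r_j\Lambda_j=\frac\mu{\ell_j}=\kappa\sqrt{\Lambda_j}.
\end{equation}

Write $\sigma^j=\sigma(\cdot,u_j)$, and let $\nabla\sigma^j_l$ be the Jacobian matrix of its $l$th column. For a skew-symmetric matrix $A$,
$$\sum_{l,i}A_{li}(\nabla\sigma_l^j)\sigma_i^j=\sum_{i<l}A_{li}[\sigma_i^j,\sigma_l^j].$$
By (S) and compactness, there are vectors $a^j$ and skew-symmetric matrices $A^j$ with $|a^j|+|A^j|\le C\mu$ and
\begin{equation}\label{eq:4.4}
\sigma^j(X_s)a^j-\sum_{l,i}A^j_{li}\big((\nabla\sigma_l^j)\sigma_i^j\big)(X_s)=-\Delta/\theta.
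\end{equation}
We take the solution of least norm, which is $\mathscr F_s$-measurable.

Call $j$ \emph{active} at time $q$ if it is the first index whose ball contains $\alpha_q$. Define $\mathbb R^d$-valued processes $\eta^j$ by $\eta^j_s=0$ and
$$d\eta^j=I_{\{j\text{ active}\}}\big[(R^j-I)\,dW-\Lambda_j\eta^j\,dq\big],\qquad R^j=\exp\big((1-|\eta^j|/\ell_j)^+A^j\big).$$
The coefficients are Lipschitz in $\eta^j$. For $|\eta^j|\ge\ell_j$ the noise vanishes and the drift points inward, so $|\eta^j|\le\ell_j$.

From now on $j$ denotes the active index, and $k$ runs over all indices. In \eqref{eq:2.1} take
$$R=R^j,\qquad\pi=a^j-\Lambda_j\eta^j.$$
Since $|R-I|\le C\mu$, It\^o's formula for $\sum_k|\eta^k|^2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:4.5}
\mathsf E\int\Lambda_j|\eta^j|^2dq\le C\mu^2\theta,\qquad\Big\|\int\sqrt{\Lambda_j}\,|\eta^j|\,dq\Big\|\le C|\Delta|.
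\end{equation}
As $\Lambda_j\le r^{-2}$ and $\theta\ge r$, the second bound in \eqref{eq:4.2} follows.

For the first bound put $\widetilde D=D-\sum_k\sigma^k(X)\eta^k$. By \eqref{eq:4.3}, $|\widetilde D-D|\le C\kappa|\Delta|$. It\^o's product formula gives
\begin{align*}
d\widetilde D={}&[b(q,Y,\alpha)-b(q,X,\alpha)]\,dq+[\sigma(Y,\alpha)-\sigma(X,\alpha)]\,dW-\sum_k\big(d\sigma^k(X)\big)\eta^k\\
&+[\sigma(Y,\alpha)-\sigma^j(X)]\big[(R-I)\,dW-\Lambda_j\eta^j\,dq\big]\\
&+\Big[\sigma(Y,\alpha)a^j-\sum_{l,i}(R-I)_{li}\nabla\sigma_l^j(X)\sigma_i(X,\alpha)\Big]dq.
\end{align*}
We estimate the $L^2$ norm of the supremum of the integral of each line.

The first line has coefficients bounded by $C(|D|+\kappa|\Delta|)$. It contributes at most $C\sqrt\theta\,(\Xi+|\Delta|)$.

In the second line $|\sigma(Y,\alpha)-\sigma^j(X)|\le Cr_j$, because $|D|\le r\le r_j$. The martingale part contributes at most $CH\mu\sqrt\theta\le C\kappa|\Delta|$. By \eqref{eq:4.3} and \eqref{eq:4.5}, the drift also contributes at most $C\kappa|\Delta|$.

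For the third line we use $|R-I-A^j|\le C\mu(\mu+|\eta^j|/\ell_j)$. By \eqref{eq:4.4}, the bracket differs from $-\Delta/\theta$ by at most
$$C\mu\big(H+|X_q-X_s|+\mu+|\eta^j|/\ell_j\big).$$
We have $\|\sup_q|X_q-X_s|\|\le C\sqrt\theta\le C\kappa$. So, by \eqref{eq:4.3} and \eqref{eq:4.5} again, this error contributes at most $C\kappa|\Delta|$.

Altogether $\Xi\le C\kappa(\Xi+|\Delta|)$. Since $\Xi$ is finite, a sufficiently small $\kappa$ gives \eqref{eq:4.2}.

\emph{Step 5. The estimate in} (iii). Starting at time $t$, run consecutive stages $n=1,2,\dots$ with $r=r^{(n)}:=2^{-n}\sqrt\delta$. Their total duration is at most
$$\Theta:=2\kappa^{-3}\sum_{n\ge1}h(r^{(n)})\le C\int_0^{\sqrt\delta}h(r)\,\frac{dr}r.$$
Stop the construction if a stage is interrupted, or if $|D|\ge r^{(n)}$ at the start of stage $n$. Let $\zeta$ be the time at which it stops or all stages are completed. Put $R=I$ and $\pi=0$ afterwards.

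Let $\Delta_n$ be the value of $D$ at the start of stage $n$, with $\Delta_n=0$ if the construction has stopped earlier. By \eqref{eq:4.2}, $\mathsf E|\Delta_n|^2\le64^{1-n}\delta^2$. Hence
$$\mathcal E\le C\sum_n64^{-n}\delta^2(r^{(n)})^{-3}\le C\sqrt\delta.$$
In particular, \eqref{eq:2.1} has a continuous solution on all of $[t,T]$. If all stages are completed, then $\Delta_n\to0$ a.s., and so $D_\zeta=0$.

By \eqref{eq:4.2} and Chebyshev's inequality, the probability that $|D|\ge r^{(n)}$ in some stage $n$ is at most $C\sum_n64^{-n}\delta^2(r^{(n)})^{-2}\le C\delta$. If $\sqrt\delta\le\rho$, then reaching $\partial B$ requires $X$ to move by $\rho$ within time $\Theta$, which has probability at most $C\Theta$. Since $f$ is bounded and $\zeta-t\le\Theta$, Lemma \ref{lem:2} gives
$$J(t,x,\alpha)-v(t,y)\le C(\Theta+\delta^{1/4}).$$

\emph{Step 6. Continuity in time.} In cases (i) and (iii) we have shown that $\omega_K(0+)=0$ for every compact $K\subset G$. Let $t<s\le T$ and $\delta\le\rho$. Apply \eqref{eq:1.2} with $\vartheta=s\wedge\tau(X)$. Uniformly in the control, $X$ stays within $\delta$ of $x$ on $[t,s]$ outside an event of probability at most $C(s-t)/\delta^2$. Therefore
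$$|v(t,x)-v(s,x)|\le C(s-t)+\omega_B(\delta)+C(s-t)/\delta^2.$$
It follows that $v$ is continuous on $[0,T]\times G$. $\square$

\end{document}
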